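\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathcal{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EV}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{A Conditional Sharp Threshold for Welfare Approximation\\ in Additively Separable Hedonic Games with Bounded Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum welfare of an additively separable hedonic game with $n$ agents is hard to approximate within $n^{1-\eps}$.
For valuations in $[-1,1]$, we ask how large the maximum welfare must be for this hardness to disappear.
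If it is at least $n^2/\log^{1-\eps}n$, we give a randomized polynomial-time $n^{o(1)}$-approximation.
If it is only known to be at least $n^2/\log^{1+\eps}n$, the best possible ratio is $n^{1-o(1)}$, assuming the randomized Satisfiability Hypothesis.
Our algorithm handles maximum welfare $\gamma n^2$ in time exponential in roughly $1/\gamma$, whereas known approximation schemes for dense instances are exponential in at least $1/\gamma^2$.
We apply it to symmetric valuations in $\{-\lambda,0,1\}$, with no assumption on the welfare.
For fixed rational $1\le\lambda<\sqrt{2+\sqrt5}\approx2.058$, we obtain the ratio $n/\log^{3/2-o(1)}n$.
For $\lambda>3/\sqrt2\approx2.121$, the best ratio is $n/\log^{1+o(1)}n$ under the same hypothesis.
\end{abstract}

\section{Introduction}

Many tasks in economics and computer science ask for a division of agents into groups whose members work well together.
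\emph{Additively separable hedonic games} \cite{BJ02} are a basic model of this.
Every pair of agents has a positive, negative, or neutral valuation, and the \emph{social welfare} of a partition is the total valuation inside its coalitions.

Bullinger, Chatziafratis, and Shahkar \cite{BCS25} show that maximum welfare is NP-hard to approximate within $n^{1-\eps}$ for symmetric valuations in $\{-\lambda,0,1\}$, for every penalty $\lambda\ge1$.
They then look for games that escape this bound, and find two kinds: games whose valuations have a nonnegative sum, and certain random games.
Both are assumptions on the whole population.
They do not cover an arbitrary, mostly hostile population that happens to contain good coalitions.
We therefore ask how good the best partition has to be before a comparable one can be found efficiently.

First, we answer this question for valuations in $[-1,1]$.
Additive approximation schemes for dense problems achieve error $\gamma n^2$ in time exponential in $1/\gamma^2$ or a higher power of $1/\gamma$ \cite{AKK99,FK99,BBC04}.
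In polynomial time, they give no guarantee once the maximum welfare falls below $n^2/\sqrt{\log n}$.
Our main result is an algorithm that passes this limit.
If the maximum welfare is at least $\gamma n^2$, it achieves the ratio $2^{\tilde\OO(1/\gamma)}$ in randomized time $2^{\tilde\OO(1/\gamma)}n^{\OO(1)}$, where $\tilde\OO$ hides powers of $\log(1/\gamma)$.
This is a polynomial-time $n^{o(1)}$-approximation whenever the maximum welfare is at least $n^2/\log^{1-\eps}n$.

The exponent of the logarithm is best possible under the randomized Satisfiability Hypothesis (rSH), which says that satisfiability needs nearly exponential time.
If the maximum welfare is only promised to be $n^2/\log^{1+\eps}n$, then it is hard even to find welfare $n\log^3n$, for any small $\eps>0$.
This holds for every fixed set of valuations that contains both signs, including the case $\{-1,1\}$ left open in \cite{BCS25}.
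Thus the approximation ratio jumps from $n^{o(1)}$ to $n^{1-o(1)}$ at welfare $n^2/\log^{1\pm o(1)}n$.

Second, we use the algorithm for symmetric valuations in $\{-\lambda,0,1\}$ without any promise on the welfare.
A simple method gives the ratio $\OO(n/\log n)$ for all games.
We show that whether it can be beaten by a power of $\log n$ depends on $\lambda$.
For fixed rational $1\le\lambda<\sqrt{2+\sqrt5}$, we give a randomized $\OO(n(\log\log n)^3/\log^{3/2}n)$-approximation.
This covers $\{-1,1\}$, $\{-1,0,1\}$, and $\{-2,0,1\}$.
For $\lambda>3/\sqrt2$, and hence for all other integer penalties, rSH rules out the ratio $n/\log^{1+\eps}n$.
Both constants come from the theory of graphs with small spectral radius.
The short interval between them remains open.

\section{Related work}

Aziz et al.\ \cite{ABS13} prove that maximizing welfare is NP-hard.
Inapproximability within $n^{1-\eps}$ is due to Flammini et al.\ \cite{FKV22} for valuations in $\{-n,1\}$ and to Bullinger et al.\ \cite{BCS25} for bounded valuations.
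Matchings give an $n$-approximation \cite{BR23}.
The $\OO(\log n)$-approximation for nonnegative total value \cite{BCS25} builds on Charikar and Wirth \cite{CW04}.

The closest algorithms to ours are those for dense instances, based on exhaustive sampling \cite{AKK99,BBC04}, weak regularity \cite{FK99}, or conditioning in convex hierarchies \cite{BRS11}.
We also guess a small amount of information about an optimal solution.
The difference is that we alternate these guesses with random reweightings of the agents, which resemble Eldan's stochastic localization \cite{Eld13}.

Our lower bounds use the symmetrization of Motzkin and Straus \cite{MS65} and Dinur's PCP theorem \cite{Din07}.
The Satisfiability Hypothesis is due to Stearns and Hunt \cite{SH90}.
It is unaffected by the recent refutation of the Exponential Time Hypothesis, see \cite{MIT26}.

For restricted valuations, we use a theorem of Jiang and Polyanskii \cite{JP20} on graphs of small spectral radius, and we adapt arguments of Shearer \cite{She89} and Feige \cite{Fei04}.
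We also need an algorithmic form of Nikiforov's blow-up theorem \cite{Nik08} at inverse polylogarithmic density.
Gir\~ao et al.\ \cite{GHW24} obtain a strong enough bound for triangle-free patterns, but our patterns constrain all pairs, and for these the bound of Fox et al.\ \cite{FWZ26} is polynomial in the density.
We therefore prove the form that we need, using the moment method of \cite{KM23,KLM24}.

\section{Preliminaries}

Let $N$ be a set of $n$ agents.
A symmetric \emph{additively separable hedonic game} (ASHG) is given by a symmetric matrix $A\in\mathbb Q^{N\times N}$ of \emph{valuations} with zero diagonal.
Agents $i$ and $j$ are \emph{friends} if $A_{ij}>0$ and \emph{enemies} if $A_{ij}<0$.
The utility of $i$ in a coalition $C\subseteq N$ is $\sum_{j\in C}A_{ij}$.
The \emph{social welfare} of a coalition and of a partition $\pi$ are
\[
\SW(C):=\sum_{i,j\in C}A_{ij}\qquad\text{and}\qquad \SW(\pi):=\sum_{C\in\pi}\SW(C).
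\]
We write $\pi^*$ for an optimal partition and $\OPT:=\SW(\pi^*)$.
Agents that an algorithm does not assign form singleton coalitions.

As in \cite{BCS25}, a randomized \emph{$c$-approximation algorithm} runs in polynomial time and has expected welfare at least $\OPT/c$.
Our algorithms never return negative welfare, so a constant success probability suffices.
Conversely, for bounded valuations, polynomially many repetitions turn an expected welfare of $w\ge1$ into welfare $w/2$ with high probability.
Logarithms have base $e$, and $n$ is assumed to be sufficiently large.
We write $J$ for the all-ones matrix and $\circ$ for the entrywise product.
For a nonnegative vector $x$, we let $|x|:=\sum_ix_i$.

The \emph{randomized Satisfiability Hypothesis} (rSH) states that, for every $\delta>0$, no bounded-error algorithm decides the satisfiability of CNF formulas of length $s$ in time $\OO(2^{s^{1-\delta}})$.
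We use the following consequence of Dinur's theorem.

\begin{theorem}[{\cite[Corollary~5.1 and Theorem~7.1]{MIT26}}]\label{thm:gap}
Assume rSH. There is a $\sigma\in(0,1)$ such that, for every $\delta>0$, no bounded-error algorithm with running time $\OO(2^{k^{1-\delta}})$ distinguishes satisfiable 3CNF formulas with $k$ clauses from those in which at most $(1-\sigma)k$ clauses can be satisfied.
\end{theorem}

We call the two kinds of formulas \emph{yes-} and \emph{no-instances}.
The \emph{conflict graph} of a formula has one vertex for each occurrence of a literal.
Two occurrences are adjacent if they are complementary or belong to the same clause.
Its independence number is $k$ for yes-instances and at most $(1-\sigma)k$ for no-instances.
We identify graphs with their adjacency matrices.

\begin{lemma}[\cite{MS65}]\label{lem:ms}
Let $Q$ be a symmetric matrix whose diagonal entries all equal $c$.
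If $x^\top Qx>0$ for some $x\ge0$, then this also holds for some $x\ge0$ whose support contains no distinct $i,j$ with $Q_{ij}=c$.
\end{lemma}
\begin{proof}
Choose $x$ with minimal support.
If the support contains such a pair, then $x^\top Qx$ is affine in the direction $e_i-e_j$.
We can therefore make $x_i$ or $x_j$ vanish without decreasing the value, a contradiction.
\end{proof}

Our baseline follows from the standard partitioning technique, see \cite{Hal00}.

\begin{proposition}\label{prop:baseline}
There is a randomized $\OO(n/\log n)$-approximation algorithm for symmetric ASHGs.
\end{proposition}
\begin{proof}
Split the agents uniformly at random into groups of size $\lceil\log n\rceil$ and at most one smaller group.
Solve each group optimally by dynamic programming over its subsets.
All pairs share a group with the same probability $q=\Theta(\log n/n)$.
Hence the common refinement of the groups and $\pi^*$ has expected welfare $q\cdot\OPT$, and our partition is at least as good.
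\end{proof}

\section{Games with Large Maximum Welfare}

In this section, we locate the threshold at $n^2/\log^{1\pm o(1)}n$.
We begin with the lower bound, which is the easier direction.

\subsection{Inapproximability below the Threshold}

By scaling, a set of valuations with both signs can be assumed to contain $1$ and some $-\lambda<0$.

\begin{theorem}\label{thm:hard}
Assume rSH, and fix $\eps>0$ and a rational $\lambda>0$.
For symmetric ASHGs with valuations in $\{-\lambda,1\}$, no randomized polynomial-time algorithm distinguishes
\[
\OPT\ge n^2/\log^{1+\eps}n\qquad\text{from}\qquad\OPT\le n\log^{2+\eps}n.
\]
For valuations in $\{-\lambda,0,1\}$, the second bound can be replaced by $n\log^{1+\eps}n$.
\end{theorem}

\begin{proof}
Let $G$ be the conflict graph of a formula from Theorem~\ref{thm:gap}.
Replace each vertex by a block of $m=2^{\lceil k^{1-\delta}\rceil}$ agents, where $\delta>0$ is so small that $k=o(\log^{1+\eps}n)$.
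Agents in the same block or in adjacent blocks have valuation $-\lambda$.
All other pairs receive independent valuations from $\{-\lambda,1\}$ with mean $q:=\lambda(1+\sigma/2)/k$.
Their variance is $w=\OO(1)$.
If the valuation $0$ is available, we draw from $\{0,1\}$ instead, so that $w=\OO(1/k)$.

For a yes-instance, take the blocks of an independent set of size $k$.
This coalition has expected welfare $qk(k-1)m^2-\lambda km(m-1)=\Omega(n^2/k)$ and variance $\OO(n^2)$.
Hence $\OPT=\Omega(n^2/k)$ with high probability.

For a no-instance, let $Q:=\frac{\lambda(1+\sigma)}{k}J-\lambda(I+G)$.
If $x\ge0$ is supported on an independent set, then $\sum_ix_i^2\ge|x|^2/((1-\sigma)k)$, and so $x^\top Qx\le0$.
By Lemma~\ref{lem:ms}, we have $x^\top Qx\le0$ for all $x\ge0$.
Now consider a coalition $C$ of size $s$, and let $x$ count its members in each block. Then
\[
\EV[\SW(C)]\le qs^2-\lambda x^\top(I+G)x+\lambda s\le-\frac{\lambda\sigma s^2}{2k}+\lambda s.
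\]
By Bernstein's inequality, with probability at least $1-n^{-3s}$,
\[
\SW(C)-\EV[\SW(C)]\le\OO\Big(\sqrt{ws^3\log n}+s\log n\Big)\le\frac{\lambda\sigma s^2}{2k}+\OO\big((kw+1)s\log n\big).
\]
By a union bound, this holds for all coalitions with high probability.
Then $\OPT=\OO((kw+1)n\log n)$.

Since $n^{\OO(1)}=\OO(2^{k^{1-\delta/2}})$, distinguishing the two cases in polynomial time would contradict Theorem~\ref{thm:gap}.
\end{proof}

\subsection{Subpolynomial Approximation above the Threshold}

We now come to our main result.
The parameter $\Lambda$ trades running time for welfare, and $\Lambda=1$ suffices for the threshold.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes a symmetric ASHG with valuations in $[-1,1]$ and parameters $\gamma\in(0,\frac12]$ and $\Lambda\in[1,1/\gamma]$, and runs in time
$2^{\OO(\Lambda\gamma^{-1}\log^3(1/\gamma))}$ times a polynomial in the input size.
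If $\OPT\ge\gamma n^2$, then with high probability it returns a coalition of welfare at least
\[
2^{-\OO((\Lambda\gamma)^{-1}\log^3(1/\gamma))}\cdot n^2.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Consider symmetric ASHGs with valuations in $[-1,1]$.
\begin{enumerate}
\item If $\OPT=\Omega(n^2(\log\log n)^4/\log n)$, then a coalition of welfare $n^{2-\OO(1/\log\log n)}$ can be found in randomized polynomial time.
\item For fixed $c\in[\frac12,1)$, there is a randomized $2^{(\log n)^{2c-1+o(1)}}$-approximation algorithm for the games with $\OPT\ge n^2/\log^cn$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use $\Lambda=1$ for the first part and $\Lambda=\log^{1-c}n/(\log\log n)^3$ for the second.
\end{proof}

Both statements extend to asymmetric games, because replacing $A$ by $(A+A^\top)/2$ preserves welfare.

The algorithm keeps a weight $\omega_i$ for each agent and an estimate $p_i$ of whether the agent belongs to an unknown good coalition.
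Suppose that the estimate has much lower welfare than the coalition.
Then one of two things is true.
Either a simple test tells them apart, and guessing its outcome improves the estimate.
Or they look alike to all such tests, and then a reweighting that improves the welfare of the estimate also improves the welfare of the unknown coalition.
A single potential function measures both kinds of progress.

\paragraph{The potential.}
We may assume that $\gamma$ is smaller than a suitable absolute constant. Set
\[
\zeta:=\gamma^3,\qquad \rho_0:=\frac{\gamma}{2+\log(1/\zeta)},\qquad \eta:=\frac{\rho_0}4,\qquad t:=\frac{\eta}{19}.
\]
By averaging, some $S\in\pi^*$ satisfies $\SW(S)\ge\gamma n|S|$.
Let $x$ be its indicator vector and $s:=|S|\ge\gamma n$.
We try all values of $s$, so we may assume that it is known.

A \emph{state} is a pair of vectors $\omega\in\mathbb R_{>0}^N$ and $p\in[\zeta,1]^N$. We write
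\[
\mu:=\omega\circ x,\qquad\nu:=\omega\circ p,\qquad d:=\mu-\nu.
\]
The algorithm knows $\nu$ but not $\mu$.
For vectors $y$ and matrices $Y$, let $\|y\|_\nu^2:=\sum_i\nu_iy_i^2$ and $\|Y\|_\nu^2:=\sum_{i,j}\nu_i\nu_jY_{ij}^2$.
With $B:=A-4J$, define for $y\ge0$
\[
F(y):=y^\top Ay-4(|y|-1)^2=y^\top By+8|y|-4.
\]
Since $y^\top Ay\le|y|^2$, we always have $F(y)\le\frac43$, and $F(y)>0$ implies $\frac23<|y|<2$.
The potential of a state is
\[
\rho:=\frac{F(\mu)}{\Phi},\qquad\text{where}\qquad\Phi:=\sum_i\omega_i\Big(\frac{x_i}{p_i}+1+\log\frac{p_i}{\zeta}\Big).
\]
Call a state \emph{sound} if $\rho\ge\rho_0$.
The initial state $\omega=\one/s$, $p=\one$ is sound, because it has $F(\mu)\ge\gamma n/s$ and $\Phi\le(2+\log(1/\zeta))n/s$.
In a sound state, $\Phi\ge2|\mu|>\frac43$. This and the definition of $\Phi$ give
\begin{equation}\label{eq:sound}
\rho\le1,\qquad F(\mu)\ge\rho_0,\qquad|\omega|\le\Phi\le\frac2{\rho_0},\qquad\sum_i\frac{d_i^2}{\nu_i}\le\Phi.
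\end{equation}

\paragraph{Improving the estimate.}
Any vector that separates $\mu$ from $\nu$ can be used to decrease $\Phi$. It is important that this vector need not be bounded.

\begin{lemma}\label{lem:update}
Given $p$ and any $y\in\mathbb R^N$, one can compute $\mathrm{Update}(p,y)\in[\zeta,1]^N$ such that replacing $p$ by it decreases $\Phi$ by at least $y^\top d-2\|y\|_\nu^2-\zeta|\omega|$.
\end{lemma}
\begin{proof}
Leave $p_i$ unchanged if $|p_iy_i|>\frac12$, or if $p_i<2\zeta$ and $y_i<0$.
Otherwise, replace it by $\min\{1,p_i/(1-p_iy_i)\}\ge\zeta$.
It suffices to show that $x_i/p_i+\log p_i$ decreases by at least $(x_i-p_i)y_i-2p_iy_i^2-\zeta$.

If $|p_iy_i|>\frac12$, then $(x_i-p_i)y_i\le|y_i|\le2p_iy_i^2$.
If $p_i<2\zeta$ and $y_i<0$, then $(x_i-p_i)y_i\le p_i|y_i|\le2p_iy_i^2+\zeta$.
So no decrease is required in these two cases.
In the remaining case, the cap at $1$ only helps, as $x_i/u+\log u$ is increasing for $u\ge1$.
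The decrease is therefore at least $x_iy_i+\log(1-p_iy_i)\ge(x_i-p_i)y_i-p_i^2y_i^2$.
\end{proof}

\paragraph{Changing the weights.}
Suppose that $|\nu|\le3$.
Let $D:=\mathrm{diag}(\nu)$ and $M:=D^{1/2}BD^{1/2}$. Define
\[
b:=\nabla F(\nu)=2B\nu+8\cdot\one,\qquad T:=D^{-1/2}(M-\eta I)_+D^{-1/2},
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero.
Moreover, let
\[
h_i:=\sum_j\nu_jT_{ij}^2,\qquad H_{ij}:=B_{ij}\,\frac{e^{tT_{ij}}-1}{t}.
\]
For real $u$, we have $u\le(u-\eta)_++\eta$ and $u(u-\eta)_+\ge(u-\eta)_+^2$.
Applied to the eigenvalues of $M$, this gives
\begin{equation}\label{eq:T}
T\succeq0,\qquad B\preceq T+\eta D^{-1},\qquad\sum_{i,j}\nu_i\nu_jB_{ij}T_{ij}\ge\|T\|_\nu^2.
\end{equation}
We also have $(u-\eta)_+\le u^2/(4\eta)$ and $(u-\eta)_+^2\le u^2$, while $(M^2)_{ii}/\nu_i=\sum_j\nu_jB_{ij}^2\le75$.
Hence $T_{ii}\le19/\eta$ and $h_i\le75$. As $T\succeq0$, we obtain
\begin{equation}\label{eq:bounds}
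|tT_{ij}|\le1,\qquad|H_{ij}|\le10|T_{ij}|,\qquad h_i\le75,\qquad|b_i|\le38.
\end{equation}

Algorithm~\ref{alg:main} describes one run, where $B_j$, $T_j$, and $H_j$ denote rows.\footnote{We use real arithmetic for readability. All estimates have slack $\gamma^{\OO(1)}$, and Gaussian coordinates exceeding $n$ can be ignored, so a precision polynomial in $n$ and $R$ is enough.}
The procedure $\mathrm{Round}(\nu)$ tries every coordinate $\tau$ of $\nu$ as a threshold.
It sets all coordinates larger than $\tau$ to zero and divides by $\tau$.
It then rounds the resulting $y\in[0,1]^N$ to a coalition, one coordinate at a time, without decreasing the multilinear function $y^\top Ay$.

\begin{algorithm}[t]
\caption{One run of guessing and reweighting}\label{alg:main}
\begin{flushleft}
\textbf{Input:} Valuations $A$, parameters $\gamma$ and $s$, number of iterations $R$\\
\textbf{Output:} A coalition
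\end{flushleft}
\begin{algorithmic}[1]
\State $\omega\gets\one/s$, $p\gets\one$
\For{$R$ iterations}
  \State $\nu\gets\omega\circ p$, and record the coalitions found by $\mathrm{Round}(\nu)$
  \State Draw $\theta$ uniformly from the numbers $\pm2^{-i}$ with $\gamma^2\le2^{-i}\le1$
  \If{$|\nu|>3$} $p\gets\mathrm{Update}(p,\theta\one/\|\one\|_\nu)$
  \Else\ perform one of the following three moves, chosen uniformly:
    \State \emph{Guess:} draw $j$ with probability $\omega_j/|\omega|$, and $y$ uniformly from $\one,b,b\circ b,h,B_j,T_j,H_j$;
    \Statex \hspace{6.5em} if $y\ne0$, set $p\gets\mathrm{Update}(p,\theta y/\|y\|_\nu)$
    \State \emph{Gradient:} $\omega_i\gets\omega_i(1+tb_i)$ for all $i$
    \State \emph{Gaussian:} draw $g\sim\mathcal N(0,tT)$, and set $\omega_i\gets\omega_i\,e^{g_i-tT_{ii}/2}$ for all $i$
  \EndIf
\EndFor
\State \Return the best recorded coalition, or a singleton if none has positive welfare
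\end{algorithmic}
\end{algorithm}

Call a sound state \emph{final} if $F(\nu)\ge F(\mu)/2$.
The next lemma is the core of the analysis.

\begin{lemma}\label{lem:step}
There is an absolute constant $C$ such that, in a sound state that is not final, with probability at least $\gamma^{\OO(1)}$ the next iteration has one of the following outcomes.
\begin{enumerate}
\item[(i)] It leaves $\omega$ unchanged and multiplies $\rho$ by at least $1+\rho_0/(32C\Lambda)$.
\item[(ii)] It multiplies $\rho$ by at least $1+t\Lambda$ and $\sum_i\omega_i^2$ by at most $\gamma^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The implicit constants below do not depend on $C$. We choose $C$ large and then $\gamma$ small.
Define $\beta>0$ by $\beta^2:=F(\mu)/(C\Lambda)$, so that $\gamma^3\le\beta^2\le\frac14$.
Call a vector $y$ \emph{informative} if $|y^\top d|>\beta\|y\|_\nu$.

Suppose that the algorithm updates $p$ using an informative $y$, that $\theta$ has the sign of $y^\top d$, and that $\beta/8\le|\theta|\le\beta/4$.
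By Lemma~\ref{lem:update} and (\ref{eq:sound}), $\Phi$ decreases by at least
\[
\frac{\beta^2}{16}-\zeta\Phi=\Big(\frac{\rho}{16C\Lambda}-\zeta\Big)\Phi\ge\frac{\rho_0}{32C\Lambda}\Phi,
\]
which gives (i).
If $|\nu|>3$, then $\one$ is informative because $|\nu|-2>\frac12\sqrt{|\nu|}$, and we are done.
So let $|\nu|\le3$.
Call an agent $j$ \emph{exceptional} if one of $B_j,T_j,H_j$ is informative.
If one of $b$, $b\circ b$, $h$ is informative, or if the exceptional agents have total $\omega$-weight at least $\gamma^6$, then (i) again has probability $\gamma^{\OO(1)}$.
From now on, we assume that neither is the case.

Let $a:=\max\{\|b\|_\nu,\|T\|_\nu\}$. We first show that $a$ is large.
We have $h^\top\nu=\|T\|_\nu^2\le a^2$, and so $\|h\|_\nu^2\le75a^2$.
Since $h$ is not informative, $h^\top(\mu+\nu)\le2a^2+9\beta a$.
By Cauchy--Schwarz, $\sum_j(\mu_j+\nu_j)\sqrt{h_j}=\OO(a+\beta)$.
If $j$ is not exceptional, then $|T_j^\top d|+|H_j^\top d|\le11\beta\sqrt{h_j}$. Therefore,
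\begin{equation}\label{eq:rows}
\sum_j(\mu_j+\nu_j)\big(|T_j^\top d|+|H_j^\top d|\big)=\OO(\beta(a+\beta)).
\end{equation}
Here the exceptional agents contribute only $\OO(\gamma^6/t)\le\beta^2$, by (\ref{eq:bounds}) and $\mu+\nu\le2\omega$.

Since the state is not final, (\ref{eq:sound}) and (\ref{eq:T}) yield
\[
\tfrac12F(\mu)\le F(\mu)-F(\nu)=b^\top d+d^\top Bd\le\beta a+d^\top Td+\eta\Phi.
\]
We have $\eta\Phi\le F(\mu)/4$, and (\ref{eq:rows}) bounds $d^\top Td$.
Hence $C\Lambda\beta^2=F(\mu)=\OO(\beta(a+\beta))$, which means $a=\Omega(C\Lambda\beta)$.
For large $C$, every error term $\OO(\beta(a+\beta))$ below is thus at most $a^2/4$, and
\begin{equation}\label{eq:a}
a^2\ge200\Lambda F(\mu).
\end{equation}

Next, we show that one of the two reweighting moves increases $F(\mu)$ by at least $ta^2/2$ in expectation. Primes denote values after the move.

If $a=\|T\|_\nu$, consider the Gaussian move.
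It satisfies $\EV[\omega_i']=\omega_i$ and $\EV[\omega_i'\omega_j']=\omega_i\omega_je^{tT_{ij}}$.
Thus $\EV[\Phi']=\Phi$ and
\[
\EV[F(\mu')]-F(\mu)=t\,\mu^\top H\mu=t\big(\nu^\top H\nu+(\mu+\nu)^\top Hd\big).
\]
Since $|e^u-1-u|\le u^2$ for $|u|\le1$, (\ref{eq:T}) gives $\nu^\top H\nu\ge(1-5t)a^2$.
By (\ref{eq:rows}), the expected increase is at least $ta^2/2$.

If $a=\|b\|_\nu$, consider the gradient move.
It satisfies $\Phi'\le(1+38t)\Phi$. Using $\nabla F(\mu)=b+2Bd$, we get
\[
F(\mu')-F(\mu)=t\sum_i\mu_ib_i^2+2t\sum_i\mu_ib_i\,B_i^\top d+t^2(\mu\circ b)^\top B(\mu\circ b).
\]
Since $b\circ b$ is not informative, $\sum_i\mu_ib_i^2$ is within $38\beta a$ of $a^2$.
In particular, $\sum_i\mu_i|b_i|\le2a$.
Unless $i$ is exceptional, $|B_i^\top d|\le9\beta$, so the second sum is $\OO(\beta(a+\beta))$ in absolute value.
The last term is at least $-20t^2a^2$.
Again, the increase is at least $ta^2/2$.

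In both cases, (\ref{eq:a}) gives $\EV[F(\mu')]\ge(1+100t\Lambda)F(\mu)$, while $\EV[\Phi']\le(1+38t)\Phi$. Therefore,
\[
\EV\big[F(\mu')-(1+t\Lambda)\rho\,\Phi'\big]\ge tF(\mu)\ge t\rho_0.
\]
The variable on the left is at most $\frac43$, so it is positive with probability at least $\frac34t\rho_0\ge\gamma^3$.
Finally, $\EV[\sum_i\omega_i'^2]\le e\sum_i\omega_i^2$ for both moves.
By Markov's inequality, the second condition in (ii) fails with probability at most $e\gamma^4$.
Hence (ii) has probability $\Omega(\gamma^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both outcomes in Lemma~\ref{lem:step} preserve soundness, and $\rho_0\le\rho\le1$ in sound states.
A sequence of such outcomes therefore contains at most
\[
R_1=\OO\big(\Lambda\gamma^{-1}\log^2(1/\gamma)\big)\qquad\text{and}\qquad R_2=\OO\big((\Lambda\gamma)^{-1}\log^2(1/\gamma)\big)
\]
outcomes of types (i) and (ii), respectively.
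Let $R:=R_1+R_2+1$.
With probability $\gamma^{\OO(R)}$, a run reaches a final state through these outcomes alone.
Among $n\gamma^{-\OO(R)}$ independent runs, one does so with high probability. This gives the running time.

In that final state, $\nu^\top A\nu\ge F(\nu)\ge\rho_0/2$ and $\frac23<|\nu|<2$.
Initially, $\sum_i\omega_i^2\le1/(\gamma^2n)$.
Hence $\sum_i\nu_i^2\le K/n$ with $K:=\gamma^{-4R_2-2}$.
The coordinates of $\nu$ larger than $K/(\gamma^2n)$ sum to at most $\gamma^2$.
Deleting them decreases $\nu^\top A\nu$ by at most $4\gamma^2\le\rho_0/4$.
Thus $\mathrm{Round}(\nu)$ finds a coalition of welfare at least $\rho_0\gamma^4n^2/(4K^2)$, as claimed.
\end{proof}

\section{Restricted Valuations}

We now consider symmetric valuations in $\{-\lambda,0,1\}$ for a fixed rational $\lambda\ge1$, with no promise on $\OPT$.
To see why spectral radii matter, take a graph $P$ and replace each vertex by a block of mutual enemies.
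Let adjacent blocks be friends and all other blocks be neutral.
A coalition with $x_i$ members from block $i$ has welfare $x^\top(P-\lambda I)x+\lambda|x|$.
This can grow quadratically exactly when $P$ has spectral radius above $\lambda$.
For low penalties, this property always has a witness of bounded size.
For high penalties, it can depend on a whole expander.

\subsection{High Penalty Regime}

Let $\lambda>3/\sqrt2$, and write $\lambda=z+1/z$ with $z>\sqrt2$.
For a rooted tree $Y$ of spectral radius below $\lambda$, let its \emph{value} be the diagonal entry of $(\lambda I-Y)^{-1}$ at the root.
Suppose that we join a new root to the roots of such trees, and that their values sum to $u<\lambda$.
By taking a Schur complement, the new tree has spectral radius below $\lambda$ and value $1/(\lambda-u)$.
In particular, a single vertex has value $1/\lambda$.
The values $g_r$ of the $r$-vertex paths, rooted at an end, increase to $1/z$.

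The following lemma is a variant of Shearer's caterpillar construction \cite{She89}.

\begin{lemma}\label{lem:dense}
The values of rooted trees are dense in $(1/z,z)$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the closure of the set of values, and suppose that a nondegenerate closed interval $I\subseteq(1/z,z)$ avoids $\Gamma$.
Put $f(u):=\lambda-1/u$ and $\varphi(u):=(u-1/z)(z-u)$.
The map $f$ is an increasing bijection of $(1/z,z)$, and its orbits converge to $z$.
It preserves the measure $du/\varphi(u)$, because $\varphi(f(u))=\varphi(u)/u^2$.

For each integer $j\ge0$, the interval $f(I)-j/\lambda$ avoids $\Gamma$.
Otherwise, joining a new root to suitable trees and to $j$ leaves would produce a point of $\Gamma\cap I$.
As $1/z\in\Gamma$, there is a $j\ge0$ with $f(I)-j/\lambda\subseteq(1/z,c)$, where $c:=1/z+1/\lambda<z$.
Replace $I$ by this interval and iterate.
Then $j\ge1$ occurs infinitely often.

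Consider a step with $j\ge1$ other than the first step. For $u\in I$ and $w=f(u)$,
\[
\varphi(w)-\varphi\Big(w-\frac j\lambda\Big)=\frac j\lambda\Big(\lambda-2w+\frac j\lambda\Big)\ge\frac1\lambda\Big(\frac2c-\lambda+\frac1\lambda\Big).
\]
The right side is a positive constant, since $\lambda<\frac32z$ implies $c(\lambda-\frac1\lambda)=2+\frac1{z^2}-\frac1{z\lambda}-\frac1{\lambda^2}<2$.
So the step multiplies the measure of $I$ by at least a constant greater than $1$, and the measure tends to infinity.
However, in each such step $f(I)$ lies in $[c,f(c)]$, which has finite measure. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:high}
Assume rSH, and fix $\eps>0$ and a rational $\lambda>3/\sqrt2$.
For symmetric ASHGs with valuations in $\{-\lambda,0,1\}$, no randomized polynomial-time algorithm distinguishes $\OPT\ge n^2/\log^{1+\eps}n$ from $\OPT\le\lambda n$.
\end{theorem}

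Together with Proposition~\ref{prop:baseline}, this shows that the best ratio for these games is $n/\log^{1+o(1)}n$ under rSH.

\begin{proof}
We first build a gadget $W$ of constant size.
Take a path with $2r+1$ vertices, and join its middle vertex to the root of a tree of value $g<\lambda-2g_r$.
Then $W$ has spectral radius below $\lambda$.
Let $e_r:=g_1\cdots g_r$, which is the entry of the resolvent of the $r$-vertex path between its two ends.
By the Schur complement formula, the submatrix of $(\lambda I-W)^{-1}$ on the two ends of our path has off-diagonal entries $\beta$ and diagonal entries $\alpha$, where
\[
\beta=\frac{e_r^2}{\lambda-2g_r-g}\qquad\text{and}\qquad\alpha=g_r+\beta.
\]
We want
\begin{equation}\label{eq:theta}
\theta:=\frac{\lambda-3\alpha}{\beta}=\frac{(\lambda-3g_r)(\lambda-2g_r-g)}{e_r^2}-3\ \in\ \Big(3-\frac\sigma{10},\,3\Big).
\end{equation}
As $r\to\infty$, we have $e_r\to0$.
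Since $z>\sqrt2$, we also have $\lambda-3g_r\to z-2/z>0$ and $\lambda-2g_r\to z-1/z\in(1/z,z)$.
For large $r$, the numbers $g$ satisfying (\ref{eq:theta}) thus form a nonempty open subinterval of $(1/z,z)$.
Lemma~\ref{lem:dense} provides a suitable tree.

Now take a formula from Theorem~\ref{thm:gap}.
By duplicating all clauses, assume that $k$ is even.
Let $X$ be a $3$-regular graph on the clauses with second largest eigenvalue at most $2.9$.
Such a graph can be constructed in polynomial time for all large even $k$ \cite{Alo21}.
We create one \emph{type} for each literal occurrence and, for each edge of $X$, one type for each vertex of a new copy of $W$.
Define a symmetric matrix $Q$ on the types as follows.
\begin{itemize}
\item It is $-\lambda$ on the diagonal and on the edges of the conflict graph.
\item It is $1$ on the edges of each copy of $W$. For the copy of an edge $uv$, it is also $1$ between one end of the path and the literals of $u$, and between the other end and the literals of $v$.
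\item It is $0$ elsewhere.
\end{itemize}
The game has $m=2^{\lceil k^{1-\delta}\rceil}$ agents of each type, with valuations given by $Q$.
A coalition with $x_i$ agents of type $i$ has welfare $x^\top Qx+\lambda|x|$.

Suppose that the literals in the support of $x$ are independent in the conflict graph.
Let $y_u$ be the weight of the unique such literal in clause $u$, or zero if there is none.
If we maximize over the real weights on the gadget of an edge $uv$, that gadget contributes $\alpha(y_u^2+y_v^2)+2\beta y_uy_v$.
The maximizing weights are nonnegative, as $(\lambda I-W)^{-1}$ is entrywise nonnegative.
For given $y$, the maximum of $x^\top Qx$ is therefore
\[
(3\alpha-\lambda)\|y\|_2^2+\beta y^\top Xy=\beta\big(y^\top Xy-\theta\|y\|_2^2\big).
\]

For a yes-instance, we can take $y=\one$.
This gives a vector $x$ with bounded entries and $x^\top Qx=\beta(3-\theta)k$.
Scaling by $\Theta(m)$ and rounding down shows that $\OPT=\Omega(km^2)=\Omega(n^2/k)$.

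For a no-instance, $y$ has at most $(1-\sigma)k$ nonzero entries. Hence
\[
y^\top Xy\le2.9\|y\|_2^2+0.1\,|y|^2/k\le(3-\sigma/10)\|y\|_2^2\le\theta\|y\|_2^2.
\]
By Lemma~\ref{lem:ms}, we get $x^\top Qx\le0$ for all $x\ge0$, and so $\OPT\le\lambda n$.
We conclude by choosing $\delta$ as in the proof of Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Low Penalty Regime}

\begin{theorem}\label{thm:low}
Fix a rational $\lambda$ with $1\le\lambda<\sqrt{2+\sqrt5}$.
There is a randomized $\OO(n(\log\log n)^3/\log^{3/2}n)$-approximation algorithm for symmetric ASHGs with valuations in $\{-\lambda,0,1\}$.
\end{theorem}

Throughout this subsection, $L:=\log n$ and $\ell:=\log L$.
The restriction on $\lambda$ enters through the following result.

\begin{theorem}[{\cite[Theorem~1]{JP20}}]\label{thm:jp}
For each rational $\lambda$ with $1\le\lambda<\sqrt{2+\sqrt5}$, there is an $h_0$ such that every graph of spectral radius above $\lambda$ has a subgraph with at most $h_0$ vertices and spectral radius above $\lambda$.
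\end{theorem}

The original statement allows all real $\lambda<\sqrt{2+\sqrt5}$ except for a sequence of algebraic integers strictly between $2$ and $3$. None of these is rational.

Our plan is to form coalitions from blow-ups of these small subgraphs for as long as possible.
If this uses many agents, we have enough welfare.
If it uses few, then these agents are responsible for most of $\OPT$, and discarding other agents at random creates a game above the threshold.
We need three lemmas. The first finds the blow-ups.

\begin{lemma}\label{lem:blowup}
Fix $h\ge2$ and $C>0$.
Given $\mathcal H\subseteq N^h$ with $|\mathcal H|\ge n^h/L^C$, one can find in randomized polynomial time sets $T_1,\dots,T_h\subseteq N$ of a common size $t=\Omega(L/\ell)$ with the following property.
For all $i\ne j$, $u\in T_i$, and $u'\in T_j$, some tuple of $\mathcal H$ has $u$ in position $i$ and $u'$ in position $j$.
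\end{lemma}

\begin{proof}
Let $t:=\lfloor cL/\ell\rfloor$ for a small constant $c>0$. No implicit constant below depends on $c$.
We describe one round.
It starts from sets $U_1,\dots,U_h$ such that $\mathcal H$ has density $L^{-\OO(1)}$ in their product.
It finds $T_1\subseteq U_1$ of size $t$ and, for $j\ge2$, sets $U_j'\subseteq U_j$ with $|U_j'|\ge L^{-\OO(t)}|U_j|$ such that
\begin{itemize}
\item every pair in $T_1\times U_j'$ extends to a tuple of $\mathcal H$, and
\item the projection of $\mathcal H$ to the last $h-1$ positions has density $L^{-\OO(1)}$ in $U_2'\times\dots\times U_h'$.
\end{itemize}
We start with $U_i=N$, apply $h-1$ rounds to the successive projections, and choose $T_h$ from the last remaining set.
For small $c$, all factors $L^{\OO(t)}$ multiply to at most $n^{0.1}$. So all sets keep size at least $n^{0.9}$.

\emph{Step 1: Local search.}
Let $d$ be the density of $\mathcal H$ in the current product.
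Expectations and norms refer to independent uniform elements of the current sets.
For $j\ge2$, $x\in U_1$, and $u\in U_j$, let $k_j(x,u)\in[0,1/d]$ be $1/d$ times the probability that a random tuple with $x$ in position $1$ and $u$ in position $j$ lies in $\mathcal H$.
For a list $I=(j_1,\dots,j_r)$ of positions from $\{2,\dots,h\}$, with repetitions allowed, and for $u=(u_1,\dots,u_r)$, put
\[
k_I(x,u):=\prod_{a\le r}k_{j_a}(x,u_a),\qquad K_I(u):=\EV_x[k_I(x,u)].
\]
Let $\eta:=1/(2t)$.
Consider all superlevel sets $X\subseteq U_1$ of the functions $k_I(\cdot,u)$ with $0\le r<2h$, all $j\ge2$, and all $Y\subseteq U_j$.
If replacing $(U_1,U_j)$ by $(X,Y)$ increases $d\prod_i|U_i|^\eta$, we do so and repeat.
There are polynomially many sets $X$, and the best $Y$ of each size is found by sorting.
Every replacement shrinks a set, so this takes polynomial time.

At the end, $d$ has not decreased, and the sets have shrunk by a factor of at most $L^{\OO(t)}$.
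Moreover, for all $X$, $j$, and $Y$ as above,
\begin{equation}\label{eq:spread}
\EV[k_j\one_X\one_Y]\le(\PR[X]\,\PR[Y])^{1-\eta}.
\end{equation}
Taking $X=U_1$ and $Y=U_j\setminus\{u\}$ gives $K_j(u)\ge1-\eta$ for all $u\in U_j$.

\emph{Step 2: Upper tails.}
Fix $I$ of length $r<2h$ and $u$, and put $w:=d^{-r\eta}K_I(u)^{1-\eta}$.
Write $d^rk_I(\cdot,u)\in[0,1]$ as an average of indicators of its superlevel sets.
Then (\ref{eq:spread}) and concavity give $\EV_{u'}[K_{Ij}(u,u')\one_Y(u')]\le w\,\PR[Y]^{1-\eta}$ for all $Y$.
Consequently, $\PR_{u'}[K_{Ij}(u,u')>sw]\le s^{-2t}$ for all $s>0$, and so $\EV_{u'}[K_{Ij}(u,u')^t]\le2w^t$.
Averaging over $u$ yields $\EV[K_{Ij}^t]\le2d^{-r/2}\,\EV[K_I^t]^{1-\eta}$.
By induction, for all lists of length at most $2h$,
\begin{equation}\label{eq:moment}
\EV[K_I^t]\le L^{\OO(1)}.
\end{equation}
By Markov's inequality, $\PR[K_I>1+s]\le(1+s)^{-t/2}$ once $s$ exceeds a constant multiple of $\ell/t$.
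Integrating this bound gives $\|(K_I-1)_+\|_q=\OO(\ell/t)$ for every $q=\OO(\ell)$.

\emph{Step 3: Lower tails.}
We claim that $\|K_I-1\|_q=\OO(\ell/t)$ for all lists of length less than $h$ and every $q=\OO(\ell)$.
For length one, this follows from Step~2 and $K_j\ge1-\eta$.
For the induction, define
\[
Z_{I,I'}(u,u'):=\EV_x[(k_I(x,u)-1)(k_{I'}(x,u')-1)]=K_{II'}(u,u')-K_I(u)-K_{I'}(u')+1.
\]
For integer $q$, expanding the power gives $\EV[Z_{I,I'}^q]=\EV[\psi_I\psi_{I'}]$, where
\[
\psi_I(x_1,\dots,x_q):=\EV_u\prod_{a\le q}(k_I(x_a,u)-1).
\]
In particular, $\EV[Z_{I,I}^q]\ge0$, so $\EV|Z_{I,I}|^q\le2\,\EV[(Z_{I,I})_+^q]$ for odd $q$.
If the claim holds for $I$, then Step~2 bounds $(Z_{I,I})_+$.
By monotonicity of norms, $\|Z_{I,I}\|_q=\OO(\ell/t)$ for every $q=\OO(\ell)$.
For even $q$, Cauchy--Schwarz gives $\|Z_{I,j}\|_q^2\le\|Z_{I,I}\|_q\|Z_{j,j}\|_q$.
The claim for the list $Ij$ follows.

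\emph{Step 4: Sampling.}
Let $K:=K_{(2,\dots,h)}$, and let $\EV_{\mathcal H}$ denote the average over the tuples of $\mathcal H$ in the current product.
By H\"older's inequality with $q=\lceil\ell\rceil$, we have $\EV_{\mathcal H}|K-1|\le d^{-1/q}\|K-1\|_q=\OO(\ell/t)$.
By Jensen's inequality,
\begin{equation}\label{eq:lower}
\EV_{\mathcal H}[K^t]\ge(1-\OO(\ell/t))^t\ge L^{-\OO(1)}.
\end{equation}
Draw $x_1,\dots,x_t\in U_1$ uniformly, and let $T_1$ be the set of these elements.
For $j\ge2$, put each $u\in U_j$ into $U_j'$ independently with probability $\prod_{a}d\,k_j(x_a,u)$.
Then every pair in $T_1\times U_j'$ extends to a tuple of $\mathcal H$.
A given $u=(u_2,\dots,u_h)$ lies in the product of the new sets with probability $PK(u)^t$, where $P:=d^{t(h-1)}\ge L^{-\OO(t)}$.

Let $\xi$ be the fraction of the tuples in $U_1\times\dots\times U_h$ whose last $h-1$ entries lie in the new sets.
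Let $\xi'\le\xi$ be the fraction that in addition belong to $\mathcal H$.
By (\ref{eq:moment}) and (\ref{eq:lower}), there is a constant $C'$ with $\EV[\xi]\le PL^{C'}$ and $\EV[\xi']\ge PL^{-C'}$.
The variable $\xi'-\frac12L^{-2C'}\xi$ is at most $1$ and has mean at least $\frac12PL^{-C'}$.
It is therefore at least $\frac14PL^{-C'}$ with probability at least $\frac14PL^{-C'}\ge n^{-0.1}$.
In that event, the new sets have the required sizes, and the projection has density at least $\xi'/\xi\ge\frac12L^{-2C'}$.
The $x_a$ are distinct except with probability $t^2n^{-0.9}$.
So polynomially many trials complete the round with high probability.
\end{proof}

The second lemma makes a game denser by discarding agents.

\begin{lemma}\label{lem:thin}
Suppose that $\OPT>0$.
Let $Z\subseteq N$ be a given set such that the pairs inside $N\setminus Z$ contribute at most $\OPT/2$ to $\SW(\pi^*)$, and write $\OPT=\delta n|Z|$.
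In randomized polynomial time, one can compute a list of subgames such that, with high probability, one of them has $n'\ge|Z|$ agents and maximum welfare $\OPT'$ with
\[
\OPT'/n'=\Omega(\OPT/n)\qquad\text{and}\qquad\OPT'=\Omega(\delta^2n'^2).
\]
\end{lemma}
\begin{proof}
For each $r\le|N\setminus Z|$, list $n^3$ subgames, each consisting of $Z$ and $r$ uniformly random other agents.
The pairs meeting $Z$ contribute at most $2n|Z|$ to $\SW(\pi^*)$, so $\delta\le4$.
Consider $r=\min\{|N\setminus Z|,\lceil4\lambda|Z|/\delta\rceil\}$.
Then $n'=\OO(|Z|/\delta)$, so the first bound implies the second.
If $r=|N\setminus Z|$, the first bound is trivial.

Otherwise, $n'\le2r$.
Write $\OPT=W_0+W_1+W_2$, where $W_i$ is the contribution of the pairs with $i$ agents outside $Z$.
These three kinds of pairs survive with probabilities $1$, $\theta$, and $\theta'$, where $\theta\ge r/n$ and $\theta'\le\theta$.
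The restriction of $\pi^*$ thus has expected welfare
\[
\theta\,\OPT+(1-\theta)W_0-(\theta-\theta')W_2\ge\frac{\theta\,\OPT}2-\lambda|Z|^2\ge\frac{r\,\OPT}{4n}\ge1.
\]
Its welfare is at most $n^2$, so it is at least $r\,\OPT/(8n)$ with probability at least $1/(2n^2)$.
\end{proof}

The third lemma is needed when very few agents take part in all friendships.
It is Feige's subgraph removal argument \cite{Fei04}, applied to a set that is only nearly independent.

\begin{lemma}\label{lem:feige}
Suppose that a graph on at most $n$ vertices has a set $S$ of at least $n/L^2$ vertices that induces maximum degree at most $n^{0.1}$.
Then an independent set of size $\Omega(L^2/\ell^2)$ can be found with high probability in polynomial time.
\end{lemma}
\begin{proof}
Let $U$ be the vertex set and $t:=\lfloor L/\ell\rfloor$.
Start with $W=U$ and $I=\emptyset$.
While $|W|\ge\sqrt n$, sample $n^4$ tuples from $W^t$.
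Look for one that forms an independent set of size $t$ with at least $|W|/(4L^2)$ common non-neighbors among the other vertices of $W$.
If there is one, add it to $I$ and replace $W$ by these non-neighbors.
If not, delete $W$ from $U$ and start again.
Once $|W|<\sqrt n$, return $I$.

Suppose that $|S\cap W|\ge|W|/(2L^2)$.
A sampled tuple lies in $S$ with probability at least $(2L^2)^{-t}\ge n^{-3}$.
By the degree bound, it is then suitable with probability $1-o(1)$.
So, with high probability, we only delete sets $W$ with $|S\cap W|<|W|/(2L^2)$.
These sets are disjoint, and hence $|U|\ge n/(2L^2)$ at all times.
The last attempt therefore adds $\Omega(L/\ell)$ tuples to $I$.
\end{proof}

We now carry out the plan, first for games whose welfare is not too small.

\begin{proposition}\label{prop:dense}
Let $\lambda$ be as in Theorem~\ref{thm:low}, and suppose that $\OPT\ge n^2/L^4$.
Then a partition of welfare $\Omega\big(\frac{\OPT}{n}\cdot\frac{L^{3/2}}{\ell^3}\big)$ can be found with high probability in polynomial time.
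\end{proposition}
\begin{proof}
A \emph{pattern} is a graph $P$ on $\{1,\dots,h\}$ with $h\le h_0$ and spectral radius above $\lambda$.
A \emph{copy} of $P$ is a tuple of distinct agents whose valuation matrix equals $P$.
Suppose that some pattern has at least $n^h/L^{9h_0+5}$ copies among the unassigned agents.
Applied to these copies, Lemma~\ref{lem:blowup} gives disjoint sets $T_1,\dots,T_h$ of size $t=\Omega(L/\ell)$ whose mutual valuations follow $P$.
Let $y\ge0$ be a leading eigenvector of $P$ with largest entry $1$.
We form a coalition of $\lfloor ty_i\rfloor$ agents from each $T_i$.
It has $\OO(t)$ members and welfare at least $t^2y^\top(P-\lambda I)y-\OO(t)=\Omega(t^2)$.
We repeat this as long as possible, and let $Z$ be the set of assigned agents.
The resulting partition has welfare $\Omega(|Z|L/\ell)$.

We claim that $Z$ satisfies the assumption of Lemma~\ref{lem:thin}.
Otherwise, some $S\subseteq N\setminus Z$ has $\SW(S)\ge|S|n/(2L^4)$ and hence $|S|\ge n/(2L^4)$.
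Draw $r=\lceil L^5\rceil$ agents independently from $S$.
Let $Q$ be their valuation matrix with the diagonal replaced by $-\lambda$.
Then $\one^\top Q\one\le r^2$, and
\[
\EV[\one^\top Q\one]\ge\frac{r(r-1)}{2L^4}-\lambda r\ge\frac{r^2}{4L^4}.
\]
So, with probability $\Omega(L^{-4})$, the agents are distinct and $\one^\top Q\one>0$.
In that event, Lemma~\ref{lem:ms} gives a subset of the sample without enemies whose friendship graph has spectral radius above $\lambda$.
By Theorem~\ref{thm:jp}, the sample contains a copy of a pattern.
But the expected number of copies in the sample is $\OO((2L^4r)^{h_0}/L^{9h_0+5})=\OO(L^{-5})$. This contradiction proves the claim.

Write $\OPT=\delta n|Z|$.
If $\delta\le\ell^2/\sqrt L$, our partition already has the required welfare.
Otherwise, we use Lemma~\ref{lem:thin}. As $\delta\le4$, it provides a subgame with $n'\ge|Z|\ge n/(4L^4)$ and $\OPT'=\Omega(n'^2\ell^4/L)$.
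We divide all valuations by $\lambda$ and apply Corollary~\ref{cor:main} to every subgame in the list.
This yields a coalition of welfare $n^{2-o(1)}$, which is more than required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We run all of the following procedures and return the best result.
Assume that $\OPT>0$.
Compute a maximal matching of friends, and let $Z$ be the set of matched agents.
There are no friendships inside $N\setminus Z$.
The matching has welfare $|Z|$.
Writing $\OPT=\delta n|Z|$, we are therefore done if $\delta\le L^{-3/2}$.
So let $\delta>L^{-3/2}$.

If $|Z|\ge n^{0.1}$, then Lemma~\ref{lem:thin} gives a subgame with $\log n'=\Theta(L)$, $\OPT'\ge n'^2/\log^4n'$, and $\OPT'/n'=\Omega(\OPT/n)$.
Applying Proposition~\ref{prop:dense} to each listed subgame finishes this case.

Finally, let $|Z|<n^{0.1}$.
Call $i\in Z$ \emph{rich} if it has at least $\delta n/4$ friends in its coalition of $\pi^*$.
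Every friendship meets $Z$.
If there are $r$ rich agents, we thus have $\OPT\le2nr+\delta n|Z|/2$, and so $r\ge\OPT/(4n)$.
Every agent has nonnegative utility in $\pi^*$, since otherwise isolating it would increase welfare.
Hence an agent outside $Z$ has at most $|Z|<n^{0.1}$ enemies in its coalition.

We process the agents $i\in Z$ in turn.
We run the algorithm of Lemma~\ref{lem:feige} on the enmity graph of the unassigned friends of $i$ outside $Z$.
We then form a coalition of $i$ and the returned set, truncated to at most $L^2$ agents.
This assigns at most $n^{0.1}L^2$ agents outside $Z$ in total, so the assumption of the lemma holds for every rich $i$.
All of these coalitions have nonnegative welfare, and those of rich agents have welfare $\Omega(L^2/\ell^2)$.
The total is $\Omega\big(\frac{\OPT}n\cdot\frac{L^2}{\ell^2}\big)$, which completes the proof.
\end{proof}

\section{Conclusion}

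We have shown that games with valuations in $[-1,1]$ admit a randomized $n^{o(1)}$-approximation once their maximum welfare reaches $n^2/\log^{1-\eps}n$.
Under rSH, the exponent of the logarithm cannot be raised above $1$.
Under the same hypothesis, the worst-case approximability of symmetric valuations in $\{-\lambda,0,1\}$ depends on the penalty $\lambda$.

Three questions remain open.
First, our ratio for maximum welfare $n^2/\log^cn$ with $\frac12<c<1$ is $2^{(\log n)^{2c-1+o(1)}}$, and we have no matching lower bound.
Second, we do not settle the penalties between $\sqrt{2+\sqrt5}$ and $3/\sqrt2$.
We suspect that the transition is at $3/\sqrt2$, because graphs of smaller spectral radius are essentially one-dimensional \cite{WN07} and cannot host the expander used in Theorem~\ref{thm:high}.
Third, consider the supremum of the exponents $c$ for which the ratio $n/\log^cn$ is achievable.
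By Theorems~\ref{thm:hard} and~\ref{thm:low}, under rSH it lies in $[\frac32,2]$ for valuations in $\{-1,0,1\}$ and in $[\frac32,3]$ for valuations in $\{-1,1\}$.
We do not know the exact values.

\begin{thebibliography}{MMM00}\small

\bibitem[ABS13]{ABS13} H.~Aziz, F.~Brandt, and H.~G. Seedig. Computing desirable partitions in additively separable hedonic games. \emph{Artificial Intelligence}, 195, 2013.

\bibitem[AKK99]{AKK99} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem[Alo21]{Alo21} N.~Alon. Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 2021.

\bibitem[BBC04]{BBC04} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56, 2004.

\bibitem[BCS25]{BCS25} M.~Bullinger, V.~Chatziafratis, and P.~Shahkar. Welfare approximation in additively separable hedonic games. arXiv:2503.06017, 2025. Extended version with A.~Methuku and J.~A. Zeng.

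\bibitem[BJ02]{BJ02} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38, 2002.

\bibitem[BR23]{BR23} M.~Bullinger and R.~Romen. Online coalition formation under random arrival or coalition dissolution. In \emph{ESA}, 2023.

\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[CW04]{CW04} M.~Charikar and A.~Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In \emph{FOCS}, 2004.

\bibitem[Din07]{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54, 2007.

\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Fei04]{Fei04} U.~Feige. Approximating maximum clique by removing subgraphs. \emph{SIAM Journal on Discrete Mathematics}, 18, 2004.

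\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[FKV22]{FKV22} M.~Flammini, B.~Kodric, and G.~Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artificial Intelligence}, 302, 2022.

\bibitem[FWZ26]{FWZ26} J.~Fox, Y.~Wigderson, and Y.~Zhou. Finding blowups one vertex at a time. arXiv:2605.23301, 2026.

\bibitem[GHW24]{GHW24} A.~Gir\~ao, Z.~Hunter, and Y.~Wigderson. Blowups of triangle-free graphs. arXiv:2408.12913, 2024.

\bibitem[Hal00]{Hal00} M.~M. Halld\'orsson. Approximations of weighted independent set and hereditary subset problems. \emph{Journal of Graph Algorithms and Applications}, 4, 2000.

\bibitem[JP20]{JP20} Z.~Jiang and A.~Polyanskii. Forbidden subgraphs for graphs of bounded spectral radius, with applications to equiangular lines. \emph{Israel Journal of Mathematics}, 236, 2020.

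\bibitem[KLM24]{KLM24} Z.~Kelley, S.~Lovett, and R.~Meka. Explicit separations between randomized and deterministic number-on-forehead communication. In \emph{STOC}, 2024.

\bibitem[KM23]{KM23} Z.~Kelley and R.~Meka. Strong bounds for 3-progressions. In \emph{FOCS}, 2023.

\bibitem[MIT26]{MIT26} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[MS65]{MS65} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem[Nik08]{Nik08} V.~Nikiforov. Graphs with many $r$-cliques have large complete $r$-partite subgraphs. \emph{Bulletin of the London Mathematical Society}, 40, 2008.

\bibitem[SH90]{SH90} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Mathematical Systems Theory}, 23, 1990.

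\bibitem[She89]{She89} J.~B. Shearer. On the distribution of the maximum eigenvalue of graphs. \emph{Linear Algebra and its Applications}, 114/115, 1989.

\bibitem[WN07]{WN07} R.~Woo and A.~Neumaier. On graphs whose spectral radius is bounded by $\frac32\sqrt2$. \emph{Graphs and Combinatorics}, 23, 2007.

\end{thebibliography}
\end{document}
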